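# Asymptotic Expansions and RTT-Uniform Error Bounds for TCP CUBIC under Random Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary mean window of one TCP CUBIC connection with constant round trip time $R$, no cap on the window, and independent packet losses of probability $p$. Poojary and Sharma proved a scaling limit for the window at loss epochs and proposed a throughput approximation based on it. We prove a stationary approximation that includes the Reno mode. Its relative error is $O(h)$, where $h\asymp\max\{(CR^3p)^{1/4},p^{1/2}\}$ is small and $C$ is the CUBIC growth parameter. The implied constant depends only on the decrease factor. For fixed parameters and real-valued windows, we expand the mean window to all orders as $p\to0$. For integer windows we determine it up to an additive error of $O(p^{1/84})$ packets. The proofs rest on the fact that the fluid loss-to-loss map is non-expansive in the logarithm of the window.

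## 1 Introduction

CUBIC [2] is the default TCP congestion control algorithm of the major operating systems [3]. After a loss, its window follows the larger of a cubic function of time and a linear function that imitates TCP Reno. A basic performance question is how the mean window $\mathbb E[W]$ depends on the loss probability $p$ and the round trip time (RTT) $R$.

For additive increase and multiplicative decrease the answer is well understood. In [4] and [5], the small-loss limit is derived and its stationary law is found explicitly. In [6], the chain at loss epochs is shown to contract in Wasserstein distance. These works use the fact that the squared window satisfies a linear recursion, which is not the case for CUBIC.

For CUBIC, [2] gives a formula under periodic losses. In [8] and [9] the loss times form a Poisson process, so the loss rate does not depend on the window. In [7], independent packet losses are modelled by a Markov chain that is solved numerically. The closest work is that of Poojary and Sharma [1]. With the Reno mode removed, they prove that the window at loss epochs, multiplied by $p^{3/4}$, converges in finite-dimensional distributions to a Markov chain with a unique invariant law. For $C=0.4$ and decrease factor $\beta=0.3$ they then propose
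$$\mathbb E[W]\approx\max\{1.3004\,(R/p)^{3/4},\ 1.31/\sqrt p\}.\tag{1}$$
The passage to stationary means is not proved there, no rate is given, and the maximum is a heuristic treatment of the Reno mode.

In this paper we keep the Reno mode and allow every $\beta\in(0,1)$. The model is that of [1] and [7], with one flow, constant RTT and no window cap. Let $h$ be the time step defined in (2), which is of order $\max\{(CR^3p)^{1/4},p^{1/2}\}$ for small $p$. We prove the following.

- For $h\le1$, the scaling limit holds with error $O(h)$, uniformly in time and in stationarity (Proposition 4). This order cannot be improved (Corollary 2).
- For $h\le 1$, we approximate $\mathbb E[W]$ with relative error $O(h)$, uniformly in $C$ and $R$ (Proposition 5). This covers the whole transition from the Reno regime to the cubic regime. At the Reno end, the constant for $\beta=0.3$ is $1.274$, not $1.31$.
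- For fixed $\beta,C,R$ and integer windows, as $p\to0$,
$$\mathbb E[W]=a_0A^{1/4}p^{-3/4}+a_1A^{1/2}p^{-1/2}+a_2A^{3/4}p^{-1/4}+a_3A+\kappa+O(p^{1/84}),$$
where $A=CR^3$ and the coefficients depend only on $\beta$ (Proposition 7). The first term is the one proposed in [1]. For real-valued windows there is an expansion to all orders.
- As $\beta\to0$, the coefficients $a_0,a_1,\kappa$ have closed-form asymptotics (Proposition 8). In particular $a_1<0$ for small $\beta$. We do not prove that $a_1\ne0$ at $\beta=0.3$.

The main new ingredients are the non-expansiveness in Proposition 1 and the equidistribution of rounding errors in Lemma 5. The weighted contraction criterion we use is due to Steinsaltz [10], and the form of the weight follows Hairer and Mattingly [11]. Expanding an invariant law through the Poisson equation is in the spirit of Talay and Tubaro [12].

Section 2 gives the model. Section 3 studies its fluid version, and Section 4 treats stationary distributions. The approximations are derived in Section 5 and compared with published numbers in Section 6. Section 7 concludes, and the Appendix proves the equidistribution lemma.

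## 2 System model for TCP CUBIC

Fix $\beta\in(0,1)$ and put $A=CR^3>0$, $\alpha=3\beta/(2-\beta)$ and $\lambda=-\log(1-p)$. Time is divided into rounds of one RTT. The state is $(z,j)$, where $z\ge1$ is the window in the last round with a loss and $j\ge0$ counts the loss-free rounds since then. The current window is
$$W=\Big[\max\big\{z+A\big(j-(\beta z/A)^{1/3}\big)^3,\ (1-\beta)z+\alpha j\big\}\Big].$$
For *real windows*, $[v]=\max\{1,v\}$. For *integer windows*, $[v]=\max\{1,\lfloor v\rfloor\}$ and $z$ is an integer. The next state is $(z,j+1)$ with probability $(1-p)^W=e^{-\lambda W}$, and $(W,0)$ otherwise. As in [1], slow start, timeouts and fast convergence are not modelled. The throughput is $\mathbb E[W]/R$.

We rescale using
$$h=\max\{(A\lambda)^{1/4},(\alpha\lambda)^{1/2}\},\qquad \epsilon=\frac\lambda h,\qquad \mu=\frac{A\lambda}{h^4},\qquad \nu=\frac{\alpha\lambda}{h^2},\tag{2}$$
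and **assume $h\le1$ throughout**. Then $\epsilon\le h/\alpha$, and $(\mu,\nu)$ lies in the compact set $\Theta=\{(\mu,\nu)\in[0,1]^2:\max(\mu,\nu)=1\}$. With $x=\epsilon z$ and $t=jh$, the scaled window before rounding is
$$w(t,x)=(1-\beta)x+\max\{\phi(t,x),\nu t\},\qquad \phi(t,x)=\big(\mu^{1/3}t-(\beta x)^{1/3}\big)^3+\beta x.$$
Since $\phi\ge\mu t^3/4$, we have
$$w\ge(1-\beta)x+\min\{t,t^3/4\},\qquad 0\le\partial_tw\le1+3t^2+3x^{2/3}.\tag{3}$$
The true scaled windows $w_j=\epsilon[w(jh,x)/\epsilon]$ are nondecreasing in $j$. They satisfy $|w_j-w(jh,x)|\le\epsilon$ and $w_j\ge w(jh,x)/2$.

Let $E$ be exponential with mean one. The next lossy round and the next value of $x$ can be written as
$$J=\min\Big\{j:h\sum_{i\le j}w_i>E\Big\},\qquad F_h(x,E)=w_J.$$
The scaled chain at loss epochs is therefore $X_{n+1}=F_h(X_n,E_{n+1})$, with i.i.d. copies $E_n$ of $E$. We call its kernel $P_h$.

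**Notation.** We write $D=x\,\partial_x$ and $V_m(x)=x^m+x^{-m}$. A quantity is *tame* if its absolute value is at most $cV_m(x)(1+E)^m$ for some constants $c,m$. The symbol $O_*(a)$ means $a$ times a tame quantity. Positive constants $c,c'$ may change from line to line. Until the end of Section 5.1, constants depend only on $\beta$ and on any moment order or compact set named in the statement.

## 3 Fluid model with random losses

Let $\Lambda(t,x)=\int_0^tw(r,x)\,dr$. Define $T=T(x,E)$ by $\Lambda(T,x)=E$, and put $F(x,E)=w(T,x)$. The fluid chain is $\overline X_{n+1}=F(\overline X_n,E_{n+1})$, with kernel $P$. For $(\mu,\nu)=(1,0)$, the process $(1-\beta)A^{1/4}\overline X_n$ is the limiting chain of [1].

**Lemma 1.** *We have $T\le2+E$ and $hJ\le3+2E$. The quantities $F,F_h,1/F,1/F_h$ are tame, and $|hJ-T|+|F_h-F|=O_*(h)$.*

*Proof.* By (3), $w>2$ for $t\ge2$, so $T\le2+E$. Monotonicity of $w$ gives $\Lambda((J-1)_+h,x)\le2h\sum_{i<J}w_i\le2E$, so $hJ\le3+2E$. Tameness follows from (3) and $F,F_h\ge(1-\beta)x/2$. Monotonicity also gives
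$$\Lambda((J-1)_+h,x)-\epsilon hJ\le E\le\Lambda((J+1)h,x)+\epsilon h(J+1).$$
Since $\partial_t\Lambda\ge(1-\beta)x$ and $\epsilon\le h/\alpha$, we get $|hJ-T|=O_*(h)$. The bound on $\partial_tw$ then gives $|F_h-F|=O_*(h)$. ∎

The map $x\mapsto F(x,E)$ need not be monotone, because a larger $x$ delays the convex part of the cubic. It is nevertheless non-expansive on the logarithmic scale.

**Proposition 1.** *Let $(\mu,\nu)\in\Theta$ and $E>0$. Then $\log F(x,E)$ is a locally Lipschitz function of $\log x$, and its right derivative $\ell=\ell(x,E)$ satisfies $|\ell|\le1$. For each compact $\mathcal K\subset(0,\infty)$ there is $\delta>0$ such that $\mathbb E|\ell(x,E)|\le1-\delta$ for all $x\in\mathcal K$ and $(\mu,\nu)\in\Theta$.*

*Proof.* Write $y=F(x,E)$. For given $x$, the two branches of $w$ agree for at most three values of $t$. Hence $\Lambda$ and $T$ are $C^1$, and
$$DT=-\frac1y\int_0^TDw\,dt.\tag{4}$$
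Thus $F$ is the maximum of two $C^1$ functions of $x$, and its right derivative is that of a branch attaining the maximum. If $\mu>0$, put $K=(\beta x/\mu)^{1/3}$. Then
$$\phi=\mu t(t^2-3Kt+3K^2),\qquad D\phi=\mu Kt(2K-t)=\phi-\mu t(t-K)^2.\tag{5}$$

*Step 1: the Reno branch.* Suppose $\phi(T,x)\le\nu T$. The ratio $\phi/t$ increases for $t\ge 2K$, so the cubic branch does not exceed the linear one on $[2K,T]$. By (5), $0\le Dw\le w$ almost everywhere on $[0,T]$. This also holds if $\mu=0$. Hence $-T\le DT\le0$. With $q=(1-\beta)x/y\in(0,1)$, this branch gives
$$\ell=q+\nu\,DT/y\in[2q-1,\,q].\tag{6}$$

*Step 2: the cubic branch.* Suppose $\phi(T,x)\ge\nu T$, so that $\mu>0$. Put $s=T-K$, so that $y=x+\mu s^3$. By (4) and (5),
$$\ell=1-\frac{\mu s^2I}{y^2},\qquad I=Ty+3\int_0^TDw\,dt.$$
If $Dw$ is replaced by $(1-\beta)x+D\phi$ on all of $[0,T]$, then $I$ becomes $I_0=4xT+\mu(s^4-K^4)$. Expanding both sides verifies the identity
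$$2y^2-\mu s^2I_0=2(x-\mu Ks^2)^2+\mu^2s^2(s^2-K^2)^2.\tag{7}$$
The Reno mode deletes $D\phi$ from the integrand on a subset of $[0,T]$. Therefore $Ty-M\le I\le I_0+M$, where
$$M=3\int_0^T(D\phi)_-\,dt=\mu K(T+K)(T-2K)_+^2.$$
If $T\ge2K$, then $K(T+K)\le\frac34T^2$ and $\mu T(T-2K)^2\le\phi(T,x)\le y$. Also $T(T-2K)=s^2-K^2$. So in all cases
$$M\le\tfrac34\min\{Ty,\ \mu(s^2-K^2)^2\}.$$
Using (7) and writing $\sigma=s/K$, we obtain
$$1-\ell\ge\frac{\mu s^2T}{4y},\qquad 1+\ell\ge\frac{x^2}{y^2}\Big(2(1-\beta\sigma^2)^2+\tfrac14\beta^2\sigma^2(\sigma^2-1)^2\Big)\ge c\,\frac{x^2}{y^2}.\tag{8}$$
The last inequality holds because the polynomial in $\sigma$ has no real zero when $0<\beta<1$. Together, (6) and (8) give $|\ell|\le1$.

*Step 3: strictness.* Let $x\in\mathcal K$ and $E\in[1,2]$. By (3) and $T\ge E/y$, the numbers $T$, $y$ and $y-(1-\beta)x$ are bounded above and away from zero. So $q$ in (6) stays away from $0$ and $1$.

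On the cubic branch, $c\le\phi(T,x)\le c'\mu^{1/3}$, so $\mu$ is bounded below. Since $\partial_ET=1/y\ge c$, we have $|s|\ge c$ outside a set of $E\in[1,2]$ of length at most $1/2$. Off that set, (6) and (8) bound $|\ell|$ away from one. ∎

## 4 Stationary distributions and their moments

**Proposition 2.** *For each $m\ge1$ there is $b$ such that $PV_m$ and $P_hV_m$ are at most $(1-\beta/2)V_m+b$. Both kernels have invariant laws, and every such law gives $V_m$ mean at most $2b/\beta$. The invariant law $\pi_h$ of $P_h$ is unique.*

*Proof.* Let $Y$ be $F$ or $F_h$. By (3) and Lemma 1, $Y\le(1-\beta)x+c(1+x^{2/3})(1+E)^3$. Minkowski's inequality gives $\mathbb EY^m\le(1-\beta/2)x^m+c$.

If $Y\le r\le1$, the loss occurs by scaled time $2$, and so $E\le3r$. Hence
$$\mathbb EY^{-m}\le r^{-m}+3r\big(2/(1-\beta)\big)^mx^{-m}.$$
A small choice of $r$ gives the drift inequality.

Both kernels are Feller, so invariant laws exist by the Krylov–Bogolyubov argument. The moment bound follows by iterating the drift inequality and truncating $V_m$. Finally, a run of consecutive lossy rounds takes $X_n$ from any state to $\epsilon$. So $P_h$ is irreducible and $\pi_h$ is unique. ∎

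Put $\tau_h(x)=\mathbb E[h(J+1)]$ and $q_h(x)=\mathbb E[h\sum_{i\le J}w_i]$. These are the scaled mean numbers of rounds and packets in a loss cycle. Palm inversion of $\pi_h$ gives the unique stationary law of $(z,j)$, and
$$\mathbb E[W]=\frac{\pi_h(q_h)}{\epsilon\,\pi_h(\tau_h)}.\tag{9}$$

**Proposition 3.** *For each $m\ge1$ there are $\eta>0$ and $\rho<1$ such that $U_m=1+\eta V_m$ satisfies*
$$\mathbb E\big[|\ell|\,U_m(F)\big]\le\rho\,U_m(x)\quad\text{for all }x>0.\tag{10}$$
*For the metric $d_m(x,x')=\big|\int_x^{x'}U_m(v)\,dv/v\big|$, we have $\mathbb E\,d_m(F(x,E),F(x',E))\le\rho\,d_m(x,x')$. In particular, $P$ has a unique invariant law $\pi$.*

*Proof.* The left side of (10) is at most $\mathbb E|\ell|+\eta(1-\beta/2)V_m+\eta b$. Take $\delta$ from Proposition 1 for $\mathcal K=\{V_m\le4b/\beta\}$, and put $\eta=\delta/b$. Both on and off $\mathcal K$, the bound is then at most $U_m-\eta\beta V_m/4$. Since $U_m\le(1+\eta)V_m$, this proves (10).

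Integrating (10) against $dx/x$ gives the contraction. Two invariant laws are at finite Wasserstein distance for $d_m$ by Proposition 2, so they coincide. ∎

## 5 Asymptotic approximations

### 5.1 Approximations uniform in the RTT

We first bound the error in the scaling limit, uniformly in time.

**Proposition 4.** *Let $m\ge1$ and $h\le1$, with real or integer windows. If $X_0=\overline X_0=x$ and both chains use the same $E_n$, then*
$$\sup_n\mathbb E\,d_m(X_n,\overline X_n)=O_*(h).$$
*Moreover, $|\pi_hf-\pi f|\le ch$ for every $C^1$ function $f$ with $|Df|\le V_m$.*

*Proof.* Insert the point $F(X_n,E_{n+1})$ between $X_{n+1}$ and $\overline X_{n+1}$. By Lemma 1 and Proposition 3, for some $m'$,
$$\mathbb E\,d_m(X_{n+1},\overline X_{n+1})\le ch\,\mathbb EV_{m'}(X_n)+\rho\,\mathbb E\,d_m(X_n,\overline X_n).$$
Proposition 2 gives $\mathbb EV_{m'}(X_n)\le V_{m'}(x)+c$, which proves the first claim. Drawing $x$ from $\pi_h$ gives $|\pi_hf-\pi_hP^nf|\le ch$ for all $n$. By Proposition 3, $\pi_hP^nf\to\pi f$. ∎

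Let $\tau(x)=\mathbb E\,T(x,E)$ and $\bar\tau(\mu,\nu)=\pi(\tau)$. Our first main result is the following.

**Proposition 5.** *Fix $\beta\in(0,1)$. The function $\bar\tau$ is positive and continuous on $\Theta$. There is a constant $c(\beta)$ such that, for real or integer windows and all $p,C,R$ with $h\le1$,*
$$\Big|\,\frac{\lambda\,\bar\tau(\mu,\nu)}{h}\;\mathbb E[W]-1\Big|\le c(\beta)\,h.$$

*Proof.* The laws $\pi$ are tight over $\Theta$ by Proposition 2, and $F$ is jointly continuous in $(x,E,\mu,\nu)$. Along a convergent sequence of parameters, every limit point of these laws is therefore invariant for the limiting kernel. By uniqueness, $\pi$ is weakly continuous on $\Theta$. Since $\tau$ is jointly continuous and $0<\tau\le3$, the function $\bar\tau$ is continuous and bounded away from zero.

Lemma 1 gives $\tau_h=\tau+O_*(h)$. The definition of $J$ gives $0\le q_h-1\le h\,\mathbb EF_h$. By (4), $D\tau$ is tame. Propositions 2 and 4 now give $\pi_h(\tau_h)=\bar\tau+O(h)$ and $\pi_h(q_h)=1+O(h)$. As also $\tau_h\ge h$, the mean $\pi_h(\tau_h)$ is bounded away from zero. Substitution in (9) finishes the proof. ∎

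The pair $(\mu,\nu)$ is determined by $\mu/\nu^2=CR^3/(\alpha^2\lambda)$. So for fixed $\beta$, one function of $CR^3/\lambda$ describes the transition between the two modes. Its value at the Reno end is explicit.

**Corollary 1.** *Fix $\beta$. If $p\to0$ and $CR^3/p\to0$, then*
$$\sqrt p\;\mathbb E[W]\to\frac{\sqrt{\alpha/2}}{\Gamma(3/2)}\prod_{k\ge1}\frac{1-(1-\beta)^{2k}}{1-(1-\beta)^{2k-1}}.$$
*For $\beta=0.3$ the limit is approximately $1.274$.*

*Proof.* Here $(\mu,\nu)\to(0,1)$, and eventually $h=\sqrt{\alpha\lambda}$. At $(0,1)$ we have $F^2=(1-\beta)^2x^2+2E$ and $T=F-(1-\beta)x$. Thus $\bar\tau(0,1)=\beta\,\mathbb E(2\sum_{n\ge0}r^nE_n)^{1/2}$ with $r=(1-\beta)^2$. Now apply the known formula (see [4], [5])
$$\mathbb E\Big(\sum_{n\ge0}r^nE_n\Big)^s=\Gamma(1+s)\prod_{k\ge1}\frac{1-r^{s+k}}{1-r^k},\qquad 0<r<1,\ s>0,$$
with $s=1/2$. ∎

### 5.2 Asymptotic expansion at loss epochs

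We now fix $\beta,C,R$ and let $p\to0$. Constants may also depend on $A$, on the test function and on the order of expansion. For small $p$,
$$h=(A\lambda)^{1/4},\qquad\mu=1,\qquad\nu=\alpha h^2/A,\qquad\epsilon=h^3/A\le1/2.$$
**From here on, $w,\Lambda,T,F,\ell,P,\pi,\tau,\bar\tau$ refer to $(\mu,\nu)=(1,0)$.** Thus $w=x+(t-K)^3$ with $K=K(x)=(\beta x)^{1/3}$. The objects $w_j,J,P_h,\pi_h,\tau_h,q_h$ still belong to the full model.

Since $\phi\ge\frac34K^2t$, there is $c_0$ such that neither the Reno mode nor the one-packet minimum acts when $x\ge c_0h^3$. For such $x$,
$$w_j=w(jh,x)-\epsilon\,r_j(x).\tag{11}$$
Here $r_j=0$ for real windows, and $r_j(x)$ is the fractional part of $A(j-K/h)^3$ for integer windows. On the remaining set $\{x<c_0h^3\}$, every tame quantity is $O_*(h^N)$ for every $N$. We may therefore assume (11) when proving an $O_*$ estimate between tame quantities.

Let $\mathcal S$ be the set of smooth functions on $(0,\infty)$ that are tame together with all their derivatives. Write $\iota(x)=x$ and $\underline x=(1-\beta)x$.

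**Lemma 2.** *For $f\in\mathcal S$, the function $Zf=\sum_{n\ge0}(P^nf-\pi f)$ belongs to $\mathcal S$ and solves $Zf-PZf=f-\pi f$.*

*Proof.* Since $\partial_t\Lambda\ge\underline x$, implicit differentiation shows that all $x$-derivatives of $T$ and $\log F$ are tame. Hence $P\mathcal S\subset\mathcal S$, and for $g\in\mathcal S$ and $k\ge1$,
$$D^kPg=\mathbb E\big[\ell^k(D^kg)(F)\big]+\sum_{1\le i<k}\mathbb E\big[Q_{ki}\,(D^ig)(F)\big]$$
with tame coefficients $Q_{ki}$.

We show by induction on $k\ge1$ that $D^kP^nf=O_*(\rho_k^n)$ for some $\rho_k<1$. Take $g=P^nf$. By the induction hypothesis, the sum over $i$ is bounded by $c\tilde\rho^{\,n}V_m$ for some $m$ and $\tilde\rho<1$. It is empty if $k=1$. Enlarge $m$ so that $|D^kf|\le cV_m$. By (10) and $|\ell|^k\le|\ell|$, the numbers $s_n=\sup|D^kP^nf|/U_m$ satisfy $s_{n+1}\le\rho s_n+c\tilde\rho^{\,n}$. So they decay geometrically.

The case $k=1$ also bounds $P^nf(x)-\pi f=\int(P^nf(x)-P^nf(x'))\,\pi(dx')$. The series and all its derivatives therefore converge with tame bounds. The equation follows by telescoping. ∎

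For $\psi\in\mathcal S$, define
$$H_\psi(t,x)=\int_t^\infty\psi(w(r,x))e^{-\Lambda(r,x)}dr-\psi'(w(t,x))e^{-\Lambda(t,x)},\qquad \mathcal R_\psi(x)=h\sum_{j\ge0}r_j(x)H_\psi(jh,x).$$
The function $\mathcal R_\psi$ is tame, and it vanishes for real windows. Call an integer $N\ge1$ *admissible* if windows are real, or if windows are integer and $N\le4$.

**Lemma 3.** *There are linear maps $P^{(k)}:\mathcal S\to\mathcal S$ and functions $\tau^{(k)},q^{(k)}\in\mathcal S$, depending only on $\beta$, such that for $f\in\mathcal S$ and admissible $N$,*
$$P_hf=\sum_{k<N}h^kP^{(k)}f+\epsilon\mathcal R_{\iota f}+O_*(h^N),$$
$$\tau_h=\sum_{k<N}h^k\tau^{(k)}+\epsilon\mathcal R_1+O_*(h^N),\qquad q_h=\sum_{k<N}h^kq^{(k)}+O_*(h^N).$$
*The leading terms are $P^{(0)}=P$, $\tau^{(0)}=\tau$ and $q^{(0)}=1$. The next ones are*
$$P^{(1)}f=\tfrac12\underline x\,\big(f(\underline x)-Pf\big),\qquad\tau^{(1)}=1-\tfrac12\underline x\,\tau,\qquad q^{(1)}=\tfrac12P\iota.\tag{12}$$

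*Proof.* Let $S_j=\mathbb P(J\ge j)=\exp(-h\sum_{i<j}w_i)$. Each of the three quantities has the form $h\sum_j\psi_h(w_j)S_j$, where $\psi_h(v)$ is $f(v)(1-e^{-hv})/h$, $1$ and $v$ respectively. In each case $\psi_h(v)$ is smooth in $v>0$ and $h\in[0,1]$, with tame derivatives.

First take all $r_j=0$. Since $w$ is cubic in $t$, we have exactly $S_j=e^{-\Lambda_h(jh,x)}$, where
$$\Lambda_h=\Lambda-\frac h2(w-\underline x)+\frac{h^2}{12}\big(\partial_tw-3K^2\big).$$
Now $\Lambda\ge\underline xt+t^4/16\ge ct(t+K)^3$, while $|\Lambda_h-\Lambda|\le c't\big((t+K)^2+t+K\big)$. So $\Lambda_h\ge2t-c$ for all $x>0$ and $h\in[0,1]$. Consequently $G(t,x,h)=\psi_h(w)e^{-\Lambda_h}$ and all its partial derivatives are $O_*(e^{-t})$.

The Euler–Maclaurin formula, with Bernoulli numbers $B_k$ and $B_1=-\frac12$, gives
$$h\sum_{j\ge0}G(jh,x,h)=\int_0^\infty G\,dt-\sum_{k=1}^N\frac{B_kh^k}{k!}\,\partial_t^{k-1}G(0,x,h)+O_*(h^N).$$
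Taylor expansion in $h$ yields coefficients in $\mathcal S$. The coefficient of $h$ is
$$\tfrac12\psi_0(\underline x)+\int_0^\infty\Big(\partial_h\psi_h(w)\big|_{h=0}+\tfrac12(w-\underline x)\psi_0(w)\Big)e^{-\Lambda}dt.$$
Since $T$ has density $we^{-\Lambda}$, this gives (12).

Now restore the $r_j\in[0,1)$. This multiplies $S_j$ by $\exp(\epsilon h\sum_{i<j}r_i)\le e^{jh/2}$. With $w,\Lambda,G$ evaluated at $t=jh$, Taylor's formula gives
$$\psi_h(w_j)S_j=G+\epsilon e^{-\Lambda}\Big(\psi_0(w)\,h\sum_{i<j}r_i-\psi_0'(w)\,r_j\Big)+O_*(\epsilon he^{-jh}).$$
Multiply by $h$, sum over $j$, exchange the sums over $i$ and $j$, and replace the inner Riemann sum by its integral. The total change is $\epsilon\mathcal R_{\psi_0}+O_*(h^4)$. For $q_h$ we have $\psi_0=\iota$, and $H_\iota=0$. ∎

Define $\pi^{(0)}=\pi$ and, recursively, $\pi^{(k)}f=\sum_{i=1}^k\pi^{(k-i)}(P^{(i)}Zf)$.

**Proposition 6.** *For fixed $\beta,C,R$, every $f\in\mathcal S$ and every admissible $N$,*
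$$\pi_hf=\sum_{k<N}h^k\pi^{(k)}f+\epsilon\,\pi_h(\mathcal R_{\iota Zf})+O(h^N).$$

*Proof.* By Lemma 2 and invariance, $\pi_hf-\pi f=\pi_h((P_h-P)Zf)$. By Lemma 3 and Proposition 2, this equals
$$\sum_{1\le i<N}h^i\,\pi_h(P^{(i)}Zf)+\epsilon\,\pi_h(\mathcal R_{\iota Zf})+O(h^N).$$
This proves the case $N=1$. For larger $N$, apply the statement of order $N-i$ to $P^{(i)}Zf\in\mathcal S$. The additional rounding terms vanish for real windows and are $O(h\epsilon)=O(h^4)$ for integer windows. ∎

**Corollary 2.** *For every fixed $\beta,C,R$, the order $h$ in the stationary bound of Proposition 4 is attained as $p\to0$.*

*Proof.* Take $f=\log-P\log$, so that $|Df|\le2$. Then
$$\pi_hf=\pi_h\big((P_h-P)\log\big)=h\,\pi(P^{(1)}\log)+O(h^2).$$
Since $F>\underline x$, (12) gives $P^{(1)}\log<0$ everywhere. On the other hand, the fluid kernel with parameters $(1,\nu)$ agrees with $P$ for $x\ge c_0h^3$. The same invariance argument shows that its invariant law gives $f$ mean $O(h^2)$. ∎

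### 5.3 Asymptotic expansion for throughput

Let $u=Z\tau$, and let $\mathbb E_\pi$ denote expectation when $x$ has law $\pi$. The next two lemmas identify the rounding term.

**Lemma 4.** *For $\psi=1+\iota u$, the function $x\mapsto\int_0^\infty H_\psi(t,x)\,dt$ is in $\mathcal S$ and equals $\mathbb E[T^2/2+(T-1/F)u(F)-u'(F)]$.*

*Proof.* By Fubini's theorem the integral is $\int_0^\infty(t\psi(w)-\psi'(w))e^{-\Lambda}dt$. The integrand and its $x$-derivatives are $O_*(e^{-t})$. Now use that $T$ has survival function $e^{-\Lambda}$ and density $we^{-\Lambda}$. ∎

**Lemma 5.** *Let windows be integer. Let $H(t,x)$ be measurable and locally Lipschitz in $t$, with $|H|+|\partial_tH|=O_*(e^{-t})$. Then*
$$\int h\sum_{j\ge0}\big(r_j(x)-\tfrac12\big)H(jh,x)\,\pi_h(dx)=O(h^{1/21}).$$

Lemma 5 is proved in the Appendix. It needs no arithmetic assumption on $A$ or $\beta$. We can now prove the second main result.

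**Proposition 7.** *Fix $\beta\in(0,1)$. There are numbers $a_0,a_1,\dots$ and $\kappa$, depending only on $\beta$, such that the following hold for every fixed $A=CR^3>0$ as $p\to0$.*

*(a) For real windows and every $N\ge1$,*
$$\mathbb E[W]=\sum_{k<N}a_kA^{(k+1)/4}\lambda^{(k-3)/4}+O\big(p^{(N-3)/4}\big).$$

*(b) For integer windows,*
$$\mathbb E[W]=a_0A^{1/4}p^{-3/4}+a_1A^{1/2}p^{-1/2}+a_2A^{3/4}p^{-1/4}+a_3A+\kappa+O(p^{1/84}).$$

*The $a_k$ are given by the identity of formal power series*
$$\sum_ka_kh^k=\frac{\sum_{i,k}h^{i+k}\pi^{(i)}q^{(k)}}{\sum_{i,k}h^{i+k}\pi^{(i)}\tau^{(k)}}.$$
*In particular $a_0=1/\bar\tau$ and $a_1=-\gamma/\bar\tau^2$, where*
$$\gamma=1-\frac{2-\beta}2\,\bar\tau\,\mathbb E_\pi[x]+\frac{1-\beta}2\,\mathbb E_\pi\big[x\,(u(\underline x)-u(x))\big].\tag{13}$$
*The rounding constant is*
$$\kappa=-\frac1{2\bar\tau^2}\,\mathbb E_\pi\Big[\frac{T^2}2+\Big(T-\frac1F\Big)u(F)-u'(F)\Big].\tag{14}$$

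*Proof.* Insert Lemma 3 in (9) and apply Proposition 6 to each coefficient. Since $q^{(0)}=1$, the numerator has no rounding term of order $\epsilon$. The rounding term in $\pi_h(\tau_h)$ is $\epsilon\,\pi_h(\mathcal R_1+\mathcal R_{\iota u})$. With $\psi=1+\iota u$ and $N$ admissible, we obtain
$$\epsilon\,\mathbb E[W]=\sum_{k<N}a_kh^k-\frac{\epsilon}{\bar\tau^2}\,\pi_h(\mathcal R_\psi)+O(h^N).$$
Since $h^k/\epsilon=A^{(k+1)/4}\lambda^{(k-3)/4}$, this proves (a).

For (b), take $N=4$. Lemma 5 replaces each $r_j$ in $\pi_h(\mathcal R_\psi)$ by $1/2$, with error $O(h^{1/21})$. Replacing the Riemann sum by an integral, and then $\pi_h$ by $\pi$, costs $O(h)$. Lemma 4 now gives (14). Replacing $\lambda$ by $p$ in the leading terms costs $O(p^{1/4})$.

Finally, use (12) and $Pu+\tau=u+\bar\tau$. The coefficient of $h$ in the numerator is $\frac12\mathbb E_\pi[x]$. In the denominator it is
$$\pi\tau^{(1)}+\pi(P^{(1)}u)=1+\tfrac12\mathbb E_\pi\big[\underline x\,(u(\underline x)-u(x)-\bar\tau)\big].$$
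Dividing gives (13). ∎

The stationary mean inter-loss time of the limiting chain in [1] is $A^{-1/4}\bar\tau$. So the term with $a_0$ is exactly the approximation proposed there.

Propositions 4–7 also hold with the Reno mode removed, as in [1], if the constants may depend on $A$. To see this, set $\alpha=0$ and use $\epsilon\le h/A$ in place of $\epsilon\le h/\alpha$.

### 5.4 The coefficients for a small decrease factor

**Proposition 8.** *Let $\theta=1.596\ldots$ be the real root of $\theta^3-3\theta^2+6\theta-6=0$. As $\beta\to0$,*
$$a_0=\theta^{3/4}\beta^{-1/4}\big(1+O(\beta)\big),\qquad\gamma=\frac3{8\theta}+O(\beta),\qquad\kappa=-\frac3{8\theta\beta}+O(1).$$
*Hence, for each sufficiently small fixed $\beta$ and fixed $C,R$, the one-term approximation exceeds $\mathbb E[W]$ by an amount of exact order $p^{-1/2}$.*

*Proof.* Let $\beta\le1/2$ and use the coordinate $y=\beta^{1/4}x$. In this proof, $V_m$, $\mathcal S$ and tameness refer to $y$, and constants do not depend on $\beta$. Put $\sigma=T/K-1$ and $\sigma_0=Ey^{-4/3}-1$. One step $y\mapsto y'$ of the chain is given by
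$$\int_{-1}^\sigma(1+\beta r^3)\,dr=1+\sigma_0,\qquad y'=y(1+\beta\sigma^3),\qquad\beta^{-1/4}T=y^{1/3}(1+\sigma).$$
The integrand is at least $1/2$, so $0\le1+\sigma\le2Ey^{-4/3}$. It follows that
$$\sigma=\sigma_0+O_*(\beta),\qquad D\sigma=D\sigma_0+O_*(\beta),\qquad\ell=1-4\beta\sigma_0^2(1+\sigma_0)+O_*(\beta^2).\tag{15}$$

*Step 1: contraction at a rate of order $\beta$.* Let $m\ge4$. Then
$$(1+\beta\sigma^3)^m-1\le-\beta\sigma_-^3+c\beta\sigma_+^3+c(\beta\sigma_+^3)^m,$$
$$(1+\beta\sigma^3)^{-m}-1\le c\beta\,\mathbf 1_{\{\sigma\le1\}}-\tfrac\beta2\,\mathbf 1_{\{\sigma>1\}}.$$
If $\sigma>0$, then $E>y^{4/3}/2$ and $\beta\sigma^4\le4Ey^{-4/3}$. Therefore $y^m\mathbb E\sigma_+^3\le c$ and $y^m\mathbb E(\beta\sigma_+^3)^m\le c\beta$. Also $\mathbb E\sigma_-^3\to1$ as $y\to\infty$, uniformly in $\beta$, and $\mathbb P(\sigma>1)=\exp(-2y^{4/3})\to1$ as $y\to0$. Hence
$$PV_m\le(1-c\beta)V_m+c'\beta,\qquad\text{and so}\qquad\pi(V_m)\le c.$$
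By (15) and $|\ell|\le1$, we have $\mathbb E|\ell|\le1-c\beta$ on each compact set when $\beta$ is small. The proof of Proposition 3 now gives (10) with $\eta$ independent of $\beta$ and $\rho=1-c\beta$. Summing the geometric series shows that
$$Df=O_*(\beta)\quad\text{implies}\quad DZf=O_*(1).\tag{16}$$

*Step 2: an approximate Poisson equation.* Let
$$\Delta(y)=\mathbb E\sigma_0^3=6y^{-4}-6y^{-8/3}+3y^{-4/3}-1.$$
This function is strictly decreasing. It vanishes at $y_*=\theta^{3/4}$, where $D\Delta=-4\theta/3$.

For a fixed $f\in\mathcal S$, choose $g\in\mathcal S$ with $Dg=(f-f(y_*))/\Delta$. By Taylor's formula and (15),
$$\beta^{-1}(Pg-g)=f-f(y_*)+O_*(\beta),\tag{17}$$
and the remainder is still $O_*(\beta)$ after applying $D$. Integrating against $\pi$ gives $\pi f=f(y_*)+O(\beta)$.

Now take $f=1/y$, for which $y_*Dg(y_*)=3/(4\theta)$. By (15), $\beta^{-1/4}\tau=f+O_*(\beta)$, again also after applying $D$. Hence $\bar\tau=\beta^{1/4}(1/y_*+O(\beta))$, which gives $a_0$. Since $Z(Pg-g)=\pi g-g$, (16) and (17) show that $\tilde u=\beta^{-1/4}u$ satisfies
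$$D\tilde u=-\beta^{-1}Dg+O_*(1).$$

*Step 3: evaluation.* We have $\bar\tau\,\mathbb E_\pi[x]=1+O(\beta)$ and $x(u(\underline x)-u(x))=y\,Dg(y)+O_*(\beta)$. So (13) gives $\gamma=3/(8\theta)+O(\beta)$.

For each $x$ we have $\mathbb E[T-1/F]=0$. We may therefore replace $u(F)$ in (14) by $u(F)-u(x)$, which is $O_*(\beta^{1/4})$. The first two terms of (14) then contribute $O(1)$. The last contributes $-y_*Dg(y_*)/(2\beta)+O(1)$, as claimed. ∎

## 6 Numerical comparison

This section is an illustration and is not used in any proof. Proposition 7 implies
$$\frac1{\lambda\,\mathbb E[W]}=\bar\tau(A\lambda)^{-1/4}+\gamma+O(p^{1/4}).$$
For $C=0.4$, $\beta=0.3$ and $R=1$, we take the Monte Carlo value $A^{-1/4}\bar\tau\approx0.7690$ from [1]. For $\gamma$ we use its small-$\beta$ limit $3/(8\theta)\approx0.235$, so nothing is fitted. The two middle columns below are from Table 1 of [1].

| $p$ | Markov chain | Approximation in [1] | Two-term formula |
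|---|---|---|---|
| $10^{-2}$ | 37.44 | 41.19 | 37.35 |
| $5\times10^{-3}$ | 63.78 | 69.27 | 63.84 |
| $10^{-3}$ | 218.32 | 231.63 | 219.2 |
| $5\times10^{-4}$ | 370.12 | 388.56 | 371.8 |
| $8\times10^{-5}$ | 1487.19 | 1539.87 | 1494 |

The discrepancy from the Markov chain falls from between 3.5% and about 10% to below 0.5%. At $R=0.01$ and $p=8\times10^{-5}$, the Markov chain value is $142.71$. There Corollary 1 gives $142.4$, while (1) gives $146.46$.

These comparisons concern the Markov model. The ns2 values in [1] differ from that model by several percent, and at $R=1$ most of them are closer to (1).

## 7 Conclusion

We have proved the stationary throughput asymptotics for a single CUBIC flow with constant RTT and independent losses. The error bound is uniform across the cubic and Reno regimes. For fixed parameters we obtained a complete expansion for real windows, and the mean of the integer window up to a vanishing additive error. We have not determined the sign of $\gamma$ for all $\beta$, and we have not optimized the exponent $1/84$.

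## Appendix: Proof of Lemma 5

Write $\mathbf e(v)=\exp(2\pi\mathrm iv)$, where $\pi$ is the usual number in this definition only. We use two classical results, with absolute constants $c$.

*Van der Corput's estimate* [13, Theorem 2.2]. If $\varphi$ is $C^2$ and $0<\Delta\le|\varphi''|\le\Delta'$ on an interval of length at most $M$, where $M\ge1$, then the sum of $\mathbf e(\varphi(j))$ over the integers of that interval has modulus at most $c(M\Delta'+1)\Delta^{-1/2}$.

*The Erdős–Turán inequality* [14, Chapter 1]. Let $\omega$ be a finite positive measure on $[0,1)$ of mass $|\omega|$, and let $\hat\omega(n)=\int\mathbf e(nr)\,\omega(dr)$. For every integer $M\ge1$,
$$\sup_{0\le a\le1}\big|\omega([0,a))-a|\omega|\big|\le c\Big(\frac{|\omega|}M+\sum_{n=1}^M\frac{|\hat\omega(n)|}n\Big).$$

*Step 1: the Fourier transform of $K/h$.* Let $\chi(\xi)=\int\mathbf e(\xi K(x)/h)\,\pi_h(dx)$. We claim that
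$$|\chi(\xi)|\le c(|\xi|h)^{1/3}\qquad\text{for }|\xi|\ge6A.\tag{18}$$
Put $\eta=(|\xi|h)^{1/3}$, so that $\eta\ge ch$. We may assume $\eta\le1$. By invariance, $\chi(\xi)$ is the $\pi_h$-mean of $\sum_j\mathbb P_x(J=j)\,\mathbf e(\xi K(w_j)/h)$.

The estimates in the proof of Lemma 3 give $\mathbb P_x(J=j)=hg(jh,x)+O_*(h^2e^{-jh})$, where $g=we^{-\Lambda}$. By (11), $K(w_j)=K(w(jh,x))+O_*(h^3)$. Up to $O_*(h)$, the sum is therefore
$$h\sum_jg(jh,x)\,\mathbf e(\varphi(j)),\qquad\varphi(j)=\xi h^{-1}\beta^{1/3}w(jh,x)^{1/3}.$$
Direct differentiation gives
$$\varphi''(j)=2\xi h\,\beta^{1/3}x\,(jh-K)\,w(jh,x)^{-5/3}.$$
The terms with $|jh-K|\le\eta$ contribute $O_*(\eta)$. For each integer $i\ge0$, the other indices with $i\le jh<i+1$ lie in at most two intervals of length at most $1/h$. On these intervals,
$$\eta^4/Q\le|\varphi''|\le\eta^3Q,\qquad Q=cV_m(x)(1+i)^m\ge1.$$
Van der Corput's estimate bounds every partial sum of $\mathbf e(\varphi(j))$ there by
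$$c(|\xi|Q+1)Q^{1/2}\eta^{-2}\le cQ^{3/2}\eta/h.$$
Since $g$ and $\partial_tg$ are $O_*(e^{-t})$, summation by parts and then summation over $i$ give $O_*(\eta)$. Integrating against $\pi_h$ proves (18).

*Step 2: Weyl differencing.* Let $1\le n\le1/h$ and $L=\lceil(nh)^{-1/5}\rceil$. Put
$$Y_j(x)=L^{-2}\sum_{0\le a,b<L}\mathbf e\big(nr_{j+a+b}(x)\big).$$
Recall that $r_j\equiv A(j-K/h)^3\pmod1$. Two applications of the Cauchy–Schwarz inequality give
$$|Y_j|^4\le L^{-4}\sum_{a,a',b,b'}\mathbf e\Big(6nA(a-a')(b-b')\Big(j+\frac{a+a'+b+b'}2-\frac Kh\Big)\Big).$$
Integrate against $\pi_h$. The terms with $a=a'$ or $b=b'$ contribute at most $2/L$, and (18) applies to all the others. So, uniformly in $j$,
$$\pi_h(|Y_j|^4)\le\frac2L+c(nL^2h)^{1/3}\le c(nh)^{1/5}.\tag{19}$$

*Step 3: discrepancy.* By treating $H_+$ and $H_-$ separately, we may assume $H\ge0$. Let $\omega$ be the image of the measure $hH(jh,x)\,\pi_h(dx)$ under $(j,x)\mapsto r_j(x)$. Its mass is bounded, by Proposition 2.

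Shifting the index of $r_j$ by $a+b<2L$ changes $h\sum_jH(jh,x)\mathbf e(nr_j)$ by $O_*(Lh)$. Averaging over $a$ and $b$ gives
$$\hat\omega(n)=h\sum_j\int H(jh,x)\,Y_j(x)\,\pi_h(dx)+O(Lh).$$
By Hölder's inequality, Proposition 2, (19) and $Lh\le2h^{4/5}$, we get $|\hat\omega(n)|\le c(nh)^{1/20}$.

Apply the Erdős–Turán inequality with $M=\lceil h^{-1/21}\rceil$. Its right side is at most $c(M^{-1}+(Mh)^{1/20})=O(h^{1/21})$. Finally,
$$\int\big(r-\tfrac12\big)\,\omega(dr)=\int_0^1\big(a|\omega|-\omega([0,a))\big)\,da,$$
and the left side is the quantity in Lemma 5. ∎
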